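# Exactly Optimal Federated Learning for Randomly Oriented Clients: Local Training, Compression and Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning methods save communication through local training, compression and partial participation. Their guarantees are usually stated for the worst case, where local training cannot improve on the order of Nesterov acceleration. We take arbitrary smooth strongly convex losses, give each client an independent random orientation, and determine the best possible error exactly in high dimension. For every sequence of cohorts and every number of rounds, this error is given by a recursion on one number per client. A single local training method attains it for all schedules and horizons, and no randomized algorithm does better. We derive the exact linear rate for any cohort distribution under worst-case unbiased compression, and the optimal sampling probabilities for every cohort size. For quadratic losses we also find the exact error with $K$ passes over the local data per round. On a family of $M$ clients with condition number $\kappa$ and no Hessian similarity, cohorts of size $C$ need $\Theta\big((M/C+\sqrt{M\kappa}/(CK))\log\frac1\varepsilon\big)$ rounds as $\varepsilon\to0$.

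## 1 Introduction

In Federated Learning (McMahan et al., 2017), $M\ge2$ clients and a server cooperate to solve
$$
x^\star=\arg\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big].\tag{1}
$$
Only client $m$ has access to $f_m$, which is $L_m$-smooth and $\mu_m$-strongly convex. We write $\kappa=\sum_mL_m/\sum_m\mu_m$. Three techniques reduce the cost of communication.

### 1.1 Client Sampling

Only a cohort $S^t\subseteq\{1,\dots,M\}$, of expected size $C$, works in round $t$. The method 5GCS (Grudzień et al., 2023a) and minibatch Point-SAGA (Defazio, 2016; Condat and Richtárik, 2024) need $O((M/C+\sqrt{M\kappa/C})\log\frac1\varepsilon)$ rounds. For $C=1$ this order is essentially optimal in the worst case (Woodworth and Srebro, 2016).

Our starting point is the work of Grudzień et al. (2023b), who extend 5GCS to general samplings. For $C=1$ they propose probabilities roughly proportional to $\sqrt{L_m}$. They leave the optimal probabilities and stepsizes for $C>1$ open.

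### 1.2 Communication Compression

With unbiased compressors of relative variance $\omega$, the same paper obtains, for clients with equal constants, the complexity
$$
O\Big(\Big(\tfrac MC(1+\omega)+\big(1+\sqrt{\omega/C}\big)\sqrt{(1+\omega)M\kappa/C}\Big)\log\tfrac1\varepsilon\Big).\tag{2}
$$
TAMUNA and BiCoLoR also combine compression with local training (Condat et al., 2023, 2026). He et al. (2023) give worst-case lower bounds under full participation.

### 1.3 Local Training

ProxSkip (Mishchenko et al., 2022) reaches $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds through local steps. Nesterov's method does the same with one gradient per round, and no amount of local work improves this order in the worst case (Arjevani and Shamir, 2015). Larger gains are usually derived from similarity of the clients' Hessians; see Tovmasyan et al. (2026) and Wang (2026) for recent results.

The worst-case instances align the clients' curvature in a very particular way. They do not tell us what local training achieves when the clients are unrelated.

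### 1.4 Average-Case Analysis and Message Passing

Pedregosa and Scieur (2020) found average-case optimal gradient methods for one quadratic with a known spectral density.

Our method is a form of expectation propagation (Minka, 2001), which Guo et al. (2023) applied to Federated Learning. It is closely related to orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). We use several ideas from that literature:

- the conditioning technique of Bolthausen (2014);
- state evolution for non-separable maps (Berthier et al., 2020; Fletcher et al., 2018);
- approximation of a minimizer by message passing iterates (Gerbelot et al., 2020);
- iterates that form a martingale (Montanari, 2019).

The closest optimality results are those of Celentano et al. (2020), Montanari and Wu (2022) and Dudeja et al. (2024). They concern recovery of a planted signal from one random matrix, within classes of iterative methods. Here the target is a minimizer, several parties work in parallel, and the competing algorithms may choose their queries arbitrarily.

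## 2 Contributions

We ask for the best way to combine the three techniques when the losses have arbitrary shapes and independent random orientations.

- **The exact optimal error.** We determine the smallest achievable value of $\|x^T-x^\star\|^2$ for every schedule and every $T$. One method attains all these values (Theorems 4.1 and 4.2). The losses need not be quadratic or separable.
- **Optimal importance sampling for every cohort size.** The optimal linear rate depends only on the marginal participation probabilities, the compression levels, and one number $\theta_m$ per client (Theorem 5.1). Corollary 5.2 gives the best probabilities.
- **The exact value of local work.** For quadratics we find the optimal error with $K$ local passes (Theorem 6.1). The number of rounds can fall in proportion to $1/K$ until it no longer depends on $\kappa$ (Corollary 6.3).

These are average-case results, and they do not improve (2) in the worst case. The dimension tends to infinity while $M$, $T$ and the amount of local work stay fixed. The model has no signal shared between clients, and the $2M$ tuning constants of the method are assumed known.

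## 3 Preliminaries

Throughout, $Z$ and $Z'$ are independent $N(0,I_d/d)$ vectors. We write $o(1)$ for a quantity that tends to zero in probability as $d\to\infty$, and $a\simeq b$ if $\|a-b\|=o(1)$.

### 3.1 Method's description

The method uses numbers $\ell_m>0$ and $q_m\ge0$, chosen in Lemma 3.1. Put
$$
\sigma=\sum_m\ell_m,\qquad \tau_m=\sigma-\ell_m,\qquad r_m=\sum_{k\ne m}q_k .
$$

> **Algorithm 1.** Set $x^0=u_1^0=\dots=u_M^0=0$. In round $t=0,1,\dots$:
>
> 1. The server sends $x^t$ to the cohort $S^t$.
> 2. Each $m\in S^t$ sets $c_m^t=\sigma x^t-u_m^t$ and $s=(r_m-\|c_m^t\|^2)_+$, and computes
> $$y_m^t=\mathbb E_Z\arg\min_y\Big\{f_m(y)+\frac{\tau_m}2\|y\|^2-\langle c_m^t+\sqrt s\,Z,\,y\rangle\Big\}.$$
> 3. It sends $\delta_m^t=y_m^t-x^t$ and sets $u_m^{t+1}=u_m^t+\sigma\delta_m^t$. The other clients keep their vectors $u_m^t$.
> 4. The server sets $x^{t+1}=x^t+\sum_{m\in S^t}\delta_m^t$.

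Thus $\sigma x^t=\sum_mu_m^t$ and $c_m^t=\sum_{k\ne m}u_k^t$. The local problem has the same form as in 5GCS, but the server adds the updates without rescaling them.

For quadratics the expectation over $Z$ can be dropped. In general, Monte Carlo and gradient descent compute $y_m^t$ to any fixed accuracy with a number of gradients that does not depend on $d$.

**Compression.** To use a compressor $\mathcal Q_m$, the client draws a fresh uniform orthogonal matrix $U$ from a seed shared with the server. With $\Delta=y_m^t-x^t$, it takes $\delta_m^t$ to be the orthogonal projection of $\Delta$ onto the span of $U\mathcal Q_m(U^\top\Delta)$. This costs one compressed vector and one scalar, as in Vargaftik et al. (2021).

Let $\gamma_m^t=\|\delta_m^t\|^2/\|\Delta\|^2$, with $0/0=1$, and let $\gamma_m^t=0$ for $m\notin S^t$. Without compression, $\gamma_m^t=\mathbf 1\{m\in S^t\}$.

### 3.2 Assumptions

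**Assumption 1 (Shapes).** The functions $\phi_m:\mathbb R^d\to\mathbb R$ are twice continuously differentiable, with $\mu_mI\preceq\nabla^2\phi_m\preceq L_mI$ and $\|\nabla\phi_m(0)\|\le B$. The positive constants $\mu_m,L_m,B$ do not depend on $d$. The functions may depend on $d$ in any way.

**Assumption 2 (Orientations).** We have $f_m(x)=\phi_m(O_m^\top x)$, where $O_1,\dots,O_M$ are independent uniform orthogonal matrices.

By conditioning on the shapes, this covers independent random losses with rotation-invariant laws. One example is regularized logistic regression with isotropic Gaussian features, sample sizes proportional to $d$, and an independent random labeling direction for each client.

**Assumption 3 (Algorithms).** A query of client $m$ is either *forward*, $v\mapsto O_m^\top v$, or *backward*, $v\mapsto O_mv$. In round $t$, each $m\in S^t$ makes a number of queries that is bounded independently of $d$. A query may depend measurably on all shapes, a common random seed, all answers of earlier rounds, and the client's own earlier answers. Cohorts may be chosen from the history of earlier rounds. The output is any measurable function of the shapes, the seed and all answers.

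A value, gradient, proximal point or Hessian-vector product of $f_m$ costs at most three queries. Step 2 of Algorithm 1 costs two. The class therefore contains Algorithm 1, FedAvg, ProxSkip and 5GCS.

**Assumption 4 (Compressors).** Each call to $\mathcal Q_m$ uses fresh randomness and satisfies $\mathbb E\mathcal Q_m(v)=v$ and $\mathbb E\|\mathcal Q_m(v)-v\|^2\le\omega_m\|v\|^2$.

Define
$$
J_m(c)=\arg\min_y\Big\{\phi_m(y)+\frac{\tau_m}2\|y\|^2-\langle c,y\rangle\Big\},\qquad X_m(c)=\sigma J_m(c)-c,
$$
and let
$$
v_m=\frac1d\,\mathbb E\|\nabla X_m(\sqrt{r_m}Z)\|_F^2,\qquad \theta_m=\frac{v_m}{1+v_m},\qquad\theta=\sum_m\theta_m .
$$

**Lemma 3.1.** *There are $\ell_m\in[\mu_m,L_m]$ and $q_m\ge0$, with $\sum_mq_m\le(MB\kappa)^2$, such that for all $m$*
$$
\mathbb E\operatorname{tr}\nabla X_m(\sqrt{r_m}Z)=0,\qquad \mathbb E\|X_m(\sqrt{r_m}Z)\|^2=q_m.\tag{3}
$$
*They satisfy $\theta_m\le(\ell_m-\mu_m)/\sigma$, and hence $\theta\le1-1/\kappa$. If all shapes coincide, they can be chosen independent of $m$.*

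We fix such a solution. For quadratics, the first equation in (3) is the subordination equation of free probability (Biane, 1998).

Let $\bar X_m(c,s)=\mathbb E X_m(c+\sqrt sZ)$. For $0\le s\le r_m$ put
$$
V_m(s)=\mathbb E\big\|X_m(\sqrt{r_m-s}\,Z'+\sqrt s\,Z)-\bar X_m(\sqrt{r_m-s}\,Z',s)\big\|^2,
$$
and put $V_m(s)=V_m(r_m)$ for $s>r_m$. This is the uncertainty left in the response of client $m$ when its input is known up to variance $s$. Our main object is the recursion
$$
e_m^0=q_m,\qquad s_m^t=\sum_{k\ne m}e_k^t,\qquad e_m^{t+1}=(1-\gamma_m^t)\,e_m^t+\gamma_m^t\,V_m(s_m^t).\tag{4}
$$
We write $\mathcal E^t=\sigma^{-2}\sum_me_m^t$.

**Lemma 3.2.** *The function $V_m$ is nondecreasing and concave, and $V_m(s)\le\min\{q_m,v_ms\}$. If $r_m>0$, then $V_m'(0)=v_m$. For any $\gamma_m^t\in[0,1]$ we have $V_m(s_m^t)\le e_m^{t+1}\le e_m^t$ and*
$$
\sum_m(1-\theta_m)V_m(s_m^t)\le\theta\sum_m(1-\theta_m)e_m^t.\tag{5}
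$$

## 4 The Optimal Error

Assumptions 1 and 2 hold from now on.

**Theorem 4.1.** *Fix $T$. For any cohorts and compressors, Algorithm 1 satisfies*
$$
\|x^T-x^\star\|^2=\mathcal E^T+o(1).
$$

**Theorem 4.2.** *Fix $T$. The output $\hat x$ of any algorithm satisfying Assumption 3 obeys*
$$
\|\hat x-x^\star\|^2\ge\mathcal E^T-o(1),
$$
*where (4) is run with $\gamma_m^t=\mathbf 1\{m\in S^t\}$ for the cohorts that the algorithm uses.*

Both error terms can be taken bounded, so we may pass to expectations.

**Corollary 4.3.** *For every schedule $S^0,\dots,S^{T-1}$,*
$$
\inf_{\text{algorithms}}\mathbb E\|\hat x-x^\star\|^2-\mathcal E^T\longrightarrow0\qquad(d\to\infty).
$$
*Algorithm 1 attains this value without knowing the horizon or the future cohorts.*

In particular, nothing is gained by adding momentum, a server stepsize or more memory to Algorithm 1.

## 5 General Client Sampling

Let the cohorts now be i.i.d., with $\mathbb P(m\in S^t)=p_m>0$ and arbitrary dependence between clients. Let Assumption 4 hold, and put $\pi_m=p_m/(1+\omega_m)$.

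To discuss large $T$ we first let $d\to\infty$. We suppose that $\sigma$, $q_m$ and $V_m$ converge, which always holds along a subsequence. In this section these symbols denote the limits, and $v_m=V_m'(0)$. Passing to the limit cannot increase this slope, so the upper bounds on $\theta_m$ and Lemma 3.2 persist. We assume $q_m,v_m>0$.

The *erasure compressor* returns $(1+\omega_m)v$ with probability $1/(1+\omega_m)$, and $0$ otherwise. It satisfies Assumption 4 and is the identity when $\omega_m=0$.

**Theorem 5.1.** *Let $\rho$ be the unique solution in $(0,\min_m\pi_m)$ of*
$$
\sum_{m=1}^M\frac{\theta_m\pi_m}{\pi_m-(1-\theta_m)\rho}=1.\tag{6}
$$
*For all compressors, Algorithm 1 has $\mathbb E\,\mathcal E^T\le\sigma^{-2}\max_m(q_m/\theta_m)\,(1-\rho)^T$. If the clients' messages pass through erasure compressors, then $\mathbb E\,\mathcal E^T$ is the optimal limiting error over all algorithms, and $(\mathbb E\,\mathcal E^T)^{1/T}\to1-\rho$.*

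So $1-\rho$ is the best rate that can be guaranteed under Assumption 4. All samplings with the same marginals have the same optimal rate.

### 5.1 Importance Sampling

Put
$$
h_m=\sqrt{(1+\omega_m)\theta_m(1-\theta_m)},\qquad R_m=(1+\omega_m)(1-\theta_m)+\frac{h_m\sum_kh_k}{1-\theta}.
$$

**Corollary 5.2.** *Every sampling with expected cohort size $C$ satisfies*
$$
\frac1\rho\ge\frac1C\sum_mR_m,
$$
*with equality if and only if $p_m=CR_m/\sum_kR_k$ for all $m$. If one of these numbers exceeds $1$, the optimal probabilities are*
$$
p_m=\min\{1,\ (1+\omega_m)(1-\theta_m)\rho+\lambda h_m\},
$$
*where $\lambda$ and $\rho$ solve (6) together with $\sum_mp_m=C$.*

### 5.2 Uniform Sampling

**Corollary 5.3.** *Let $p_m=C/M$ and $\omega_m=\omega$.*

*(a) If all shapes coincide, then $1/\rho\le(1+\omega)(M+\sqrt{M\kappa})/C$.*

*(b) Suppose that $f_m-\frac{\mu_m}2\|\cdot\|^2$ depends on $x$ only through $N_m$ linear functionals, as for a linear model with $N_m$ samples. If $\sum_mN_m\le d/2$, then for every condition number*
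$$
\mathbb E\,\mathcal E^T\le2\Big(1-\frac{C}{2M(1+\omega)}\Big)^T\mathcal E^0 .
$$

Part (a) gives a speedup linear in $C$ up to $C=M$, whereas (2) with $\omega=0$ gains $\sqrt C$ in its leading term. In part (b), the rule $p_m\propto\sqrt{L_m}$ can be arbitrarily worse than uniform sampling, because $\rho<\min_mp_m$.

## 6 The Number of Local Steps

A *$K$-pass algorithm* is an algorithm as in Assumption 3 whose clients use only gradients, in $K$ successive passes per round. One pass evaluates $\nabla f_m$ at a bounded number of points, all chosen before the pass. An ordinary local step is a pass with one point.

**Assumption 5 (Quadratics).** We have $\phi_m(y)=\frac12y^\top D_my-\beta_m^\top y$. Define measures by $\int p\,d\nu_m=\frac1d\operatorname{tr}p(D_m)$ and $\int p\,d\tilde\nu_m=\beta_m^\top p(D_m)\beta_m$. Both converge weakly to measures with infinite support.

Write $A_m=O_mD_mO_m^\top$, $b_m=O_m\beta_m$ and $\chi_m(\lambda)=\sigma/(\lambda+\tau_m)-1$. Let $P_{m,k}$ and $\tilde P_{m,k}$ be the polynomials attaining
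$$
\epsilon_m(k)=\min_{\deg P\le k}\int(\chi_m-P)^2d\nu_m,\qquad
\tilde\epsilon_m(k)=\min_{\deg P<k}\int(\chi_m+1-P)^2d\tilde\nu_m ,
$$
with $\tilde P_{m,0}=0$.

Suppose that before round $t$ client $m$ took part in rounds $t_1>\dots>t_n$. In place of (4), define
$$
e_m^t=\tilde\epsilon_m(Kn)+r_m\epsilon_m(Kn)+\sum_{i=1}^n\big[\epsilon_m(K(i-1))-\epsilon_m(Ki)\big]s_m^{t_i},\tag{7}
$$
with $s_m^t$ and $\mathcal E^t$ as before.

> **Algorithm 2.** With $x^t=\sigma^{-1}\sum_mu_m^t$, $c_m^t=\sigma x^t-u_m^t$ and $c_m^{t_{n+1}}:=0$, client $m$ maintains
> $$u_m^t=\tilde P_{m,Kn}(A_m)b_m+\sum_{i=1}^nP_{m,Ki}(A_m)\big(c_m^{t_i}-c_m^{t_{i+1}}\big).$$
> In each of its rounds it extends every Krylov sequence in this formula by $K$ terms and sends the change in $u_m$.

**Theorem 6.1.** *Under Assumption 5, for every schedule, Algorithm 2 has error $\mathcal E^T+o(1)$, with $\mathcal E^T$ given by (7). Every $K$-pass algorithm has error at least $\mathcal E^T-o(1)$.*

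Algorithm 2 uses several points per pass. For methods restricted to one point per pass, we claim only the lower bound.

We again pass to limits as $d\to\infty$. For $0<\rho<p_m$ let
$$
G_m(\rho)=\sum_{i\ge1}\big[\epsilon_m(K(i-1))-\epsilon_m(Ki)\big]\,(1-\rho/p_m)^{-i}.
$$

**Corollary 6.2.** *Let the cohorts be i.i.d., and let $\tilde\nu_m$ have a bounded density with respect to $\nu_m$. Then $\limsup_T(\mathbb E\,\mathcal E^T)^{1/T}=1-\rho_K$, where $\rho_K$ is the supremum of all $\rho<\min_mp_m$ such that every $G_m(\rho)$ is finite and*
$$
\sum_m\frac{G_m(\rho)}{1+G_m(\rho)}<1 .
$$

**Corollary 6.3.** *Let all shapes coincide, with $\nu_m=\tilde\nu_m=(1-\frac1{2M})\delta_\mu+\frac1{2M}\mathrm{Unif}[\mu,L]$ and $\mu<L$. Let $p_m=C/M$. Then, with absolute constants,*
$$
\frac1{\rho_K}=\Theta\Big(\frac MC+\frac{\sqrt{M\kappa}}{CK}\Big).
$$

Here $\|A_m-A_k\|$ is of order $L-\mu$, so the Hessians are not similar. With one local step, every method needs order $(M+\sqrt{M\kappa})/C$ rounds per digit of accuracy. Local training lowers this to $M/C$.

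# Supplementary Materials

## A Basic Facts

"Bounded" always means bounded independently of $d$. A vector is a *combination* of given vectors if it equals, up to $o(1)$, a linear combination of them with bounded and possibly random coefficients.

### A.1 Gaussian concentration

Let $\Xi=(\xi_1,\dots,\xi_n)$ be independent copies of $Z$, with $n$ fixed. Let $F_a,F_a':(\mathbb R^d)^n\to\mathbb R^d$ be indexed by $a$ in a bounded subset of a space of fixed dimension. Suppose that both families have bounded Lipschitz constants and bounded values at $0$, and are $O(1+\|\Xi\|)$-Lipschitz in $a$. Then
$$
\sup_a\big|\langle F_a(\Xi),F_a'(\Xi)\rangle-\mathbb E\langle F_a(\Xi),F_a'(\Xi)\rangle\big|=o(1).\tag{8}
$$
Indeed, the Gaussian Poincaré inequality gives variance $O(1/d)$ for each $a$, and a finite net gives the supremum.

We may therefore compute expectations with deterministic coefficients and substitute random ones afterwards. This applies to $\bar X_m(\sum_i\alpha_i\xi_i,s)$ with $a=(\alpha,\sqrt s)$, because $X_m(0)$ and the Lipschitz constant of $X_m$ are bounded.

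### A.2 Exploring a random orthogonal matrix

For each client we keep a *frame*: an orthonormal list of vectors $a$ for which $O_m^\top a$ is known. Let $W_m$ be its span. Given all answers so far, the matrices $O_m$ are independent, and each is uniform among the orthogonal matrices that agree with its frame. This follows by induction on the queries from the invariance of Haar measure.

A forward query $v\notin W_m$ adds to the frame the normalized component $a$ of $v$ orthogonal to $W_m$. The image $O_m^\top a$ is uniform on the unit sphere of $(O_m^\top W_m)^\perp$. Multiply it by an independent length with the appropriate chi distribution, and add an independent Gaussian vector in $O_m^\top W_m$. This produces a copy $\xi$ of $Z$, independent of the past, with
$$
O_m^\top a\in O_m^\top W_m+\mathbb R\xi,\qquad O_m^\top a\simeq\xi .\tag{9}
$$
Symmetrically, a backward query outside $O_m^\top W_m$ adds a frame vector $a\simeq\eta$, where $\eta$ is a copy of $Z$ independent of the past. Queries whose answers are already determined add nothing.

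Denote the Gaussians of client $m$ by $\xi_{m,i}$ and $\eta_{m,i}$. To make their number deterministic, reserve one of each for every possible query. Unused ones are drawn independently and always get coefficient zero. All these vectors together form a bounded i.i.d. family, so they are asymptotically orthonormal.

Every frame vector satisfies either $O_m^\top a\simeq\xi_{m,i}$ or $a\simeq\eta_{m,i}$. Expanding in the frame gives two rules for bounded vectors.

- **(F)** If $c\in W_m$ and $\langle c,\eta_{m,i}\rangle\simeq0$ for all $i$, then $O_m^\top c$ is a combination of the $\xi_{m,i}$.
- **(B)** If $h\in O_m^\top W_m$ and $\langle h,\xi_{m,i}\rangle\simeq0$ for all $i$, then $O_mh$ is a combination of the $\eta_{m,i}$.

Within one round, the clients' queries do not depend on each other. We may reveal them in any order of the clients, and the Gaussians are the same for every order.

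### A.3 A distance inequality

For all vectors $u,w,z$,
$$
\|u-w\|^2\ge2\langle z,u-w\rangle-\|z\|^2.\tag{10}
$$
Hence, if $z$ is asymptotically orthogonal to a subspace $W$ and $\langle z,u\rangle\simeq\|z\|^2$, then $\operatorname{dist}^2(u,W)\ge\|z\|^2-o(1)$ for bounded $u$.

## B Proofs of Lemmas 3.1 and 3.2

### B.1 Proof of Lemma 3.1

Fix $R>(MB\kappa)^2$. On $\prod_m[\mu_m,L_m]\times[0,R]^M$ consider the map
$$
\ell_m\mapsto\Big(\frac1d\mathbb E\operatorname{tr}\nabla J_m(\sqrt{r_m}Z)\Big)^{-1}-\tau_m,\qquad
q_m\mapsto\min\big\{R,\ \mathbb E\|X_m(\sqrt{r_m}Z)\|^2\big\}.
$$
The matrix $\nabla J_m=(\nabla^2\phi_m(J_m)+\tau_mI)^{-1}$ is continuous, with eigenvalues between $(L_m+\tau_m)^{-1}$ and $(\mu_m+\tau_m)^{-1}$. So the map is continuous and preserves the box, and Brouwer's theorem gives a fixed point. For equal shapes, apply the theorem to the symmetric part of the box.

At the fixed point $\frac1d\mathbb E\operatorname{tr}\nabla J_m=1/\sigma$, which is the first equation in (3). Consequently
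$$
1+v_m=\frac{\sigma^2}d\,\mathbb E\operatorname{tr}\big[(\nabla J_m)^2\big]\le\frac\sigma{\tau_m+\mu_m}.
$$
This is the bound $\theta_m\le(\ell_m-\mu_m)/\sigma$. Summing gives $\theta\le1-\bar\mu/\sigma\le1-1/\kappa$, where $\bar\mu=\sum_m\mu_m$.

It remains to show that the truncation at $R$ is inactive. Let $q=\sum_mq_m$, $g=\sqrt{r_m}Z$ and $y=J_m(g)$. Gaussian integration by parts gives $\mathbb E\langle y,g\rangle=r_m/\sigma$. Therefore
$$
Y_m:=\sigma^2\mathbb E\|y\|^2=\mathbb E\|X_m(g)\|^2+r_m\ge q .
$$
We have $\nabla\phi_m(y)=g-\tau_my$ and $\langle\nabla\phi_m(y),y\rangle\ge\mu_m\|y\|^2-B\|y\|$. Taking expectations,
$$
\sigma r_m\ge(\tau_m+\mu_m)Y_m-B\sigma\sqrt{Y_m}.
$$
Suppose that $\sqrt q>MB\sigma/\bar\mu$. Since $\tau_m+\mu_m\ge\bar\mu$, the right side increases in $Y_m$ on $[q,\infty)$, so we may replace $Y_m$ by $q$. Now sum over $m$, using $\sum_mr_m=(M-1)q$ and $\sum_m\tau_m=(M-1)\sigma$. We get $0\ge\bar\mu q-MB\sigma\sqrt q$, a contradiction. Hence $q\le(MB\kappa)^2<R$. ∎

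### B.2 Proof of Lemma 3.2

If $r_m=0$, then $V_m=0$. Otherwise let $a_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $X_m(\sqrt{r_m}Z)$. Then
$$
V_m(s)=\sum_{j\ge1}a_j\big(1-(1-s/r_m)^j\big)\ \text{ on }[0,r_m],\qquad\sum_{j\ge0}a_j=q_m,\qquad\sum_jja_j=r_mv_m .
$$
This gives the properties of $V_m$.

The inequality $V_m(s_m^t)\le e_m^t$ holds at $t=0$. If it holds at $t$ for all $m$, then $V_m(s_m^t)\le e_m^{t+1}\le e_m^t$. So $s_m^{t+1}\le s_m^t$, and it holds at $t+1$.

Finally, $(1-\theta_m)v_m=\theta_m$. The left side of (5) is therefore at most $\sum_m\theta_ms_m^t=\sum_k(\theta-\theta_k)e_k^t$, and $\theta-\theta_k\le\theta(1-\theta_k)$. ∎

## C Proof of Theorem 4.1

For the analysis, let every client compute in every round
$$
\bar u_m^t:=\sigma y_m^t-c_m^t=O_m\bar X_m\big(O_m^\top c_m^t,\ (r_m-\|c_m^t\|^2)_+\big),
$$
using one forward and one backward query. Put $\Delta_m^t=\bar u_m^t-u_m^t=\sigma(y_m^t-x^t)$.

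Given the past and the input and output of the compressor, $U$ is uniform subject to one linear constraint. So the component of $\delta_m^t$ orthogonal to $\Delta_m^t$ has a uniform direction. As in A.2,
$$
u_m^{t+1}-u_m^t\simeq\gamma_m^t\Delta_m^t+\sqrt{\gamma_m^t(1-\gamma_m^t)}\,\|\Delta_m^t\|\,\zeta_{m,t},\tag{11}
$$
where $\zeta_{m,t}$ is a further independent copy of $Z$. This formula also covers absent clients and uncompressed messages. All iterates are bounded over a bounded number of rounds.

**Lemma C.1.** *Make any bounded number of queries, and then run Algorithm 1 for a bounded number of rounds. Let the Gaussians of A.2 include those of both phases. For all $m$ and $t'\le t$:*

*(a) $u_m^t$ is a combination of the $\eta_{m,i}$ and $\zeta_{m,i}$;*

*(b) $O_m^\top c_m^t$ is a combination of the $\xi_{m,i}$;*

*(c) $\langle u_m^{t'},u_m^t\rangle\simeq q_m-e_m^{t'}$.*

*Proof.* We use induction on $t$, with the additional hypothesis
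$$
\langle u_m^{j},\bar u_m^{j-1}\rangle\simeq q_m-e_m^{j}\qquad(1\le j\le t).\tag{12}
$$
Statements (a) and (c) hold at $t=0$. Assume (a), (c) and (12) up to time $t$.

*The forward query.* By (a), $c_m^t$ is a combination of Gaussians of the other clients. It is thus asymptotically orthogonal to every $\eta_{m,i}$, and rule (F) gives (b):
$$
O_m^\top c_m^t\simeq\sum_i\alpha_i^t\xi_{m,i}.
$$
By (a), vectors $u_k$ of different clients are asymptotically orthogonal. So (c) yields
$$
\langle\alpha^{t'},\alpha^t\rangle\simeq\langle c_m^{t'},c_m^t\rangle\simeq r_m-s_m^{t'}.\tag{13}
$$
In particular, the algorithm's smoothing variance is $s_m^t+o(1)$.

*The backward query.* For deterministic $\alpha,s$ with $\|\alpha\|^2+s=r_m$, integration by parts and (3) give
$$
\mathbb E\Big\langle\bar X_m\Big(\sum_i\alpha_i\xi_{m,i},s\Big),\xi_{m,j}\Big\rangle=\frac{\alpha_j}d\,\mathbb E\operatorname{tr}\nabla X_m(\sqrt{r_m}Z)=0 .
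$$
The left side is Lipschitz in $(\alpha,\sqrt s)$. By (8) and (13), $O_m^\top\bar u_m^t$ is asymptotically orthogonal to every $\xi_{m,j}$. By rule (B), $\bar u_m^t$ is a combination of the $\eta_{m,i}$.

*Inner products.* Suppose first that the coefficients and variances are deterministic and satisfy (13) exactly. Then the vectors $\sum_i\alpha_i^{j}\xi_{m,i}$ are values of a Brownian motion with covariance $I/d$ per unit time, taken at the nondecreasing times $r_m-s_m^j$. Their images under $\bar X_m(\cdot,s_m^j)$ form a martingale, closed by the value of $X_m$ at time $r_m$. Its second moments are $q_m-V_m(s_m^j)$.

The expected inner products are Lipschitz in the square roots of the Gram matrix and of the variances. So (8) gives, for the actual coefficients,
$$
\langle\bar u_m^{t'},\bar u_m^t\rangle\simeq q_m-V_m(s_m^{t'})\qquad(t'\le t).\tag{14}
$$

By (11), $u_m^{t'}$ is a combination of $\bar u_m^0,\dots,\bar u_m^{t'-1}$ and the $\zeta_{m,i}$. The latter are asymptotically orthogonal to all $\bar u_m^j$. For $1\le t'\le t$, (14) and (12) therefore give
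$$
\langle u_m^{t'},\bar u_m^t\rangle\simeq\langle u_m^{t'},\bar u_m^{t'-1}\rangle\simeq q_m-e_m^{t'}.
$$
Together with (c) and (14), this shows
$$
\langle u_m^{t'},\Delta_m^t\rangle\simeq0\quad(t'\le t),\qquad\|\Delta_m^t\|^2\simeq e_m^t-V_m(s_m^t).
$$
By (11), the increment $u_m^{t+1}-u_m^t$ is asymptotically orthogonal to every $u_m^{t'}$ with $t'\le t$. Its squared norm and its inner product with $\Delta_m^t$ both equal $\gamma_m^t\|\Delta_m^t\|^2\simeq e_m^t-e_m^{t+1}$. This proves (a), (c) and (12) at time $t+1$. ∎

**Proof of the theorem.** After round $T-1$, continue through round $n$ with full participation and no compression. By (5), $e_m^n\to0$ as $n\to\infty$, uniformly in $d$. Write $a\approx b$ if $\|a-b\|\to0$ in probability when first $d\to\infty$ and then $n\to\infty$.

By Lemma C.1(c), $u_m^{n+1}\approx u_m^n$. Also $\|\bar X_m(c,s)-X_m(c)\|=O(\sqrt s)$. Hence
$$
O_m^\top u_m^n\approx X_m(O_m^\top c_m^n).\tag{15}
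$$
Since $u_m^n+c_m^n=\sigma x^n$, this says $O_mJ_m(O_m^\top c_m^n)\approx x^n$. By the optimality condition for $J_m$,
$$
\nabla f_m(x^n)\approx c_m^n-\tau_mx^n .
$$
The right sides sum to zero, so strong convexity gives $x^n\approx x^\star$. Finally, Lemma C.1(a) and (c) give
$$
\sigma^2\|x^T-x^n\|^2\simeq\sum_m\|u_m^T-u_m^n\|^2\simeq\sum_m(e_m^T-e_m^n).
$$
Letting $n\to\infty$ finishes the proof. ∎

## D Proof of Theorem 4.2

There are finitely many schedules of length $T$. For each, consider the algorithm that follows the given one as long as its cohorts agree with that schedule. A union bound reduces the theorem to a fixed schedule. We may also assume that $\hat x$ is bounded, by projecting it onto a ball of bounded radius that always contains $x^\star$.

Run the given algorithm. Then, for the analysis only, run Algorithm 1 from its start through round $n$, with full participation and no compression. Label each Gaussian of the first phase by its round, and each Gaussian of the second phase by $T$.

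Let $u_m=u_m^n$ and $c_m=c_m^n$ come from the second phase. By Lemma C.1 and the end of Section C,
$$
u_m\simeq\sum_iw_{m,i}\eta_{m,i},\qquad O_m^\top c_m\simeq g_m:=\sum_i\alpha_{m,i}\xi_{m,i},
$$
$$
O_m^\top u_m\approx X_m(g_m),\qquad\sum_mu_m\approx\sigma x^\star,\qquad\|u_m\|^2\approx q_m,\qquad\|\alpha_m\|^2\approx r_m.\tag{16}
$$
Below, $\gtrapprox$ denotes an inequality up to an error $\approx0$.

Let $W_m^t$ be the span of the frame of client $m$ at the start of round $t$. Define
$$
z_m^t=\sum_{\text{label}\ge t}w_{m,i}\eta_{m,i},\qquad
\hat e_m^t=\sum_{\text{label}\ge t}w_{m,i}^2,\qquad
\hat s_m^t=\sum_{\text{label}>t}\alpha_{m,i}^2 .
$$
Expanding in the frame shows that
$$
\hat e_m^t\simeq\operatorname{dist}^2(u_m,W_m^t),\qquad\hat s_m^t\simeq\operatorname{dist}^2(c_m,W_m^{t+1}).\tag{17}
$$

**Step 1: the input of a client is partly unknown.** Reveal client $m$ first in round $t$. Then $W_m^{t+1}$ is determined before any other client's Gaussians with labels at least $t$ are drawn. So $z=\sum_{k\ne m}z_k^t$ is asymptotically orthogonal to $W_m^{t+1}$. Moreover,
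$$
\langle z,c_m\rangle\simeq\|z\|^2\simeq\sum_{k\ne m}\hat e_k^t .
$$
By A.3 and (17),
$$
\hat s_m^t\gtrapprox\sum_{k\ne m}\hat e_k^t.\tag{18}
$$

**Step 2: so is its response.** Let $g'$ be the part of $g_m$ with labels at most $t$, and put
$$
z=X_m(g_m)-\bar X_m(g',\hat s_m^t).
$$
For deterministic $\alpha_m$, this vector has mean zero given everything up to the end of round $t$. The space $O_m^\top W_m^{t+1}$ is known by then. Apply (8) conditionally, on the event that the earlier Gaussians have norm at most $2$, whose probability tends to one. It shows that $z$ is asymptotically orthogonal to that space, uniformly in $\alpha_m$.

For deterministic $\alpha_m$ with $\|\alpha_m\|^2=r_m$, the definition of $V_m$ gives
$$
\mathbb E\langle z,X_m(g_m)\rangle=\mathbb E\|z\|^2=V_m(\hat s_m^t).
$$
By (8) and (16), the actual coefficients satisfy $\langle z,O_m^\top u_m\rangle\approx\|z\|^2\approx V_m(\hat s_m^t)$. By (10) and (17),
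$$
\hat e_m^{t+1}\gtrapprox V_m(\hat s_m^t).\tag{19}
$$

**Step 3: induction.** We have $\hat e_m^0\approx q_m$. If $m\notin S^t$, then $\hat e_m^{t+1}=\hat e_m^t$. If $m\in S^t$, we use (18), (19) and the fact that $V_m$ is nondecreasing with a bounded Lipschitz constant. It follows that $\hat e_m^t\gtrapprox e_m^t$ for all $t\le T$.

**Step 4: the output.** The vector $\hat x$ is determined before the Gaussians with label $T$ are drawn. So $z=\sum_mz_m^T$ satisfies $\langle z,\hat x\rangle\simeq0$. By (16),
$$
\langle z,\sigma x^\star\rangle\approx\|z\|^2\approx\sum_m\hat e_m^T .
$$
Now (10) gives $\sigma^2\|\hat x-x^\star\|^2\gtrapprox\sum_me_m^T$. Neither side depends on $n$, which proves the theorem. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

The left side of (6) increases in $\rho$. It equals $\theta<1$ at zero and exceeds $1$ at $\min_m\pi_m$, so the solution exists and is unique. Let $z_m\ge\theta_m$ be the $m$-th term of (6). Direct substitution gives
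$$
(1-\pi_m)z_m+\pi_mv_m\sum_{k\ne m}z_k=(1-\rho)z_m.\tag{20}
$$

*Upper bound.* Let $v\ne0$, and let $\gamma$ be the squared cosine between $v$ and $\mathcal Q_m(v)$, with $\gamma=0$ if $\mathcal Q_m(v)=0$. By Cauchy–Schwarz,
$$
\|v\|^2=\mathbb E\langle v,\mathcal Q_m(v)\rangle\le\|v\|^2\sqrt{(1+\omega_m)\mathbb E\gamma}.
$$
Hence $\gamma_m^t$ has conditional mean at least $\pi_m$. By Lemma 3.2,
$$
\mathbb Ee_m^{t+1}\le(1-\pi_m)\mathbb Ee_m^t+\pi_mv_m\sum_{k\ne m}\mathbb Ee_k^t .
$$
Comparison with (20) gives $\mathbb Ee_m^T\le\max_k(q_k/z_k)(1-\rho)^Tz_m$. It remains to sum over $m$.

*Optimality.* With erasures, a client can postpone its queries until the next round in which its message arrives. Every algorithm is therefore covered by Theorem 4.2, applied to the cohorts of delivered messages. These cohorts are i.i.d. with marginals $\pi_m$, and Algorithm 1 attains the resulting bound by Theorem 4.1.

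*The exponent.* Fix $\delta\in(0,1)$. Choose $s_0>0$ so that $V_m(s)\ge(1-\delta)v_ms$ on $[0,s_0]$ for all $m$.

The numbers $e_m^t$ are positive and nonincreasing. Each client is updated infinitely often, so their limits satisfy $e_m=V_m(s_m)$, and they vanish by (5). Thus for some $t_0$ the event $\sum_me_m^{t_0}\le s_0$ has positive probability.

On this event, the later conditional means dominate the linear recursion with slopes $(1-\delta)v_m$. By (20), that recursion decays at the rate given by (6) for these slopes. This rate tends to $1-\rho$ as $\delta\to0$. ∎

### E.2 Proof of Corollary 5.2

Subtracting $\theta_m$ from each term turns (6) into
$$
\sum_m\frac{h_m^2}{a_m}=1-\theta,\qquad a_m:=\frac{p_m}\rho-(1+\omega_m)(1-\theta_m)>0.\tag{21}
$$
Cauchy–Schwarz gives $\sum_ma_m\ge(\sum_mh_m)^2/(1-\theta)$, which is $C/\rho\ge\sum_mR_m$. Equality holds exactly when $a_m=h_m\sum_kh_k/(1-\theta)$, that is, when $p_m=\rho R_m$.

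In general, an optimal $p$ must minimize the left side of (21) at the optimal $\rho$, subject to $\sum_mp_m=C$ and $p_m\le1$. Otherwise $\rho$ could be increased. This problem is convex, and its optimality conditions are the stated formula. ∎

### E.3 Proof of Corollary 5.3

Write $\pi=C/(M(1+\omega))$.

(a) Drop the index $m$. Equation (6) gives $\rho=\pi(1-(M-1)v)$. At finite $d$, the eigenvalues of $\nabla X$ have mean zero and lie in $\big[-\frac{L-\ell}{\tau+L},\frac{\ell-\mu}{\tau+\mu}\big]$. Their second moment is at most the product of the absolute values of the endpoints. Since $\tau=(M-1)\ell$,
$$
(M-1)v\le\Big(1-\frac\mu\ell\Big)\Big(1-\frac{M\ell}{L+M\ell}\Big).
$$
Hence
$$
\frac1{1-(M-1)v}\le\min\Big\{\frac\ell\mu,\ 1+\frac L{M\ell}\Big\}\le1+\sqrt{\kappa/M},
$$
and this bound persists in the limit.

(b) At least $d-N_m$ eigenvalues of $\nabla J_m$ equal $(\tau_m+\mu_m)^{-1}$. So $1/\sigma\ge(1-N_m/d)/(\tau_m+\mu_m)$, and therefore
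$$
\theta_m\le\frac{\ell_m-\mu_m}\sigma\le\frac{N_m}d.\tag{22}
$$
Thus $\theta\le1/2$. By (5), the expectation of $\sum_m(1-\theta_m)e_m^t$ contracts by the factor $1-\pi/2$ in each round. The weights $1-\theta_m$ lie in $[1/2,1]$, which gives the claim. ∎

## F Proofs for Section 6

### F.1 Proof of Theorem 6.1

We drop the index $m$ where possible. Here
$$
X(c)=\chi(D)c+(\chi+1)(D)\beta .
$$
Equations (3) say that $\int\chi\,d\nu=0$ and $q=\tilde\epsilon(0)+vr$. In particular $\epsilon(0)=v$, and every $P_k$ has mean zero under $\nu$. With $s^{t_{n+1}}:=r$, summation by parts turns (7) into
$$
e^t=\tilde\epsilon(Kn)+v\,s^{t_1}+\sum_{i=1}^n\epsilon(Ki)\big(s^{t_{i+1}}-s^{t_i}\big).\tag{23}
$$
For functions $P,P'$ that are bounded on the spectrum, (8) gives
$$
\langle P(D)\xi_i,P'(D)\xi_j\rangle\simeq\mathbf 1\{i=j\}\int PP'\,d\nu,\qquad\langle P(D)\xi_i,P'(D)\beta\rangle\simeq0.\tag{24}
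$$
By Assumption 5, the moment matrices of $\nu$ and $\tilde\nu$ of any fixed order have bounded inverses for large $d$. So the polynomials of Algorithm 2 have bounded coefficients.

*Upper bound.* We prove statements (a)–(c) of Lemma C.1 for Algorithm 2 by induction. Statement (b) and relation (13) follow as before. Since $\int P_k\,d\nu=0$, (24) and rule (B) give (a).

By (13), the increments $c^{t_i}-c^{t_{i+1}}$ are asymptotically orthogonal, with squared norms $s^{t_{i+1}}-s^{t_i}$. The polynomials are orthogonal projections onto nested spaces, so for $k\le k'$
$$
\int P_kP_{k'}\,d\nu=v-\epsilon(k),\qquad\int\tilde P_k\tilde P_{k'}\,d\tilde\nu=\tilde\epsilon(0)-\tilde\epsilon(k).
$$
For any $t''\ge t$, (24) and (23) therefore give
$$
\langle u^t,u^{t''}\rangle\simeq\tilde\epsilon(0)-\tilde\epsilon(Kn)+\sum_{i=1}^n(v-\epsilon(Ki))\big(s^{t_{i+1}}-s^{t_i}\big)=q-e^t .
$$
This is (c).

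After round $T-1$, append full-participation rounds with $u^{t+1}=OX(O^\top c^t)$. These are given by the same formula with $\chi$ and $\chi+1$ in place of the polynomials. The computation above remains valid, with $e^{t+1}=vs^t$. The end of Section C now applies unchanged.

*Lower bound.* We combine Section D with a block Krylov argument in the spirit of Chewi et al. (2023). Simulate a gradient at $y$ by the forward query $y$ and the backward query $DO^\top y-\beta$. Within each pass, make all forward queries first.

By (9), a pass adds its fresh Gaussians to the known space, multiplies by $D$ once, and adds $\beta$. By induction on the passes, $O^\top W^t$ is contained in the span $\mathcal K$ of
$$
D^j\beta\quad(j<Kn),\qquad D^j\xi_l\quad(\xi_l\text{ has label }t_i,\ j\le Ki,\ 1\le i\le n).
$$
By (24) and Assumption 5, the Gram matrix of these vectors has a bounded inverse with probability tending to one. The distance to $\mathcal K$ can therefore be computed from (24), one Gaussian at a time. Using (16) and (17),
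$$
\hat e^t\gtrapprox\operatorname{dist}^2(X(g),\mathcal K)\simeq\tilde\epsilon(Kn)+v\,\hat s^{t_1}+\sum_{i=1}^n\epsilon(Ki)\big(\hat s^{t_{i+1}}-\hat s^{t_i}\big),
$$
where $\hat s^{t_{n+1}}:=\|\alpha\|^2\approx r$.

The right side is (7) with $\hat s$ in place of $s$, and the coefficients in (7) are nonnegative. By (18) and induction, $\hat e_m^t\gtrapprox e_m^t$. Step 4 of Section D finishes the proof. ∎

### F.2 Proof of Corollary 6.2

For $0<\rho<1$ let $z=1/(1-\rho)$ and $F_m=\sum_tz^t\,\mathbb Ee_m^t$. If $\rho\ge p_m$, then $F_m=\infty$, because $e_m^t=q_m>0$ until client $m$ first takes part. So let $\rho<\min_mp_m$, and put
$$
\varphi_m=\frac{p_mz}{1-(1-p_m)z}=(1-\rho/p_m)^{-1}.
$$
This is the generating function of the waiting time for client $m$.

The event $\{t_i=t-j\}$ depends only on rounds $t-j,\dots,t-1$, so it is independent of $s_m^{t-j}$. Taking generating functions in (7) gives
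$$
F_m=H_m+G_m(\rho)\sum_{k\ne m}F_k,\qquad
H_m=\sum_{n\ge0}\frac{\big(\tilde\epsilon_m(Kn)+r_m\epsilon_m(Kn)\big)\varphi_m^n}{1-(1-p_m)z}>0 .
$$
Since $\epsilon_m(k)\to0$, summation by parts shows that
$$
G_m(\rho)=v_m+(\varphi_m-1)\sum_{i\ge0}\epsilon_m(Ki)\varphi_m^i.\tag{25}
$$
The density assumption gives $\tilde\epsilon_m(k)=O(\epsilon_m(k-1))$. Hence $H_m$ is finite whenever $G_m(\rho)$ is.

Iterating (7) yields $F=\sum_{j\ge0}\mathbf G^jH$, where $\mathbf G_{mk}=G_m(\rho)\mathbf 1\{k\ne m\}$. This series is finite exactly when $\mathbf G$ is finite and has spectral radius below $1$. Its Perron root $\lambda$ solves $\sum_mG_m/(\lambda+G_m)=1$, so the condition is the one stated. The Cauchy–Hadamard formula completes the proof. ∎

### F.3 Proof of Corollary 6.3

Put $a=1/(2M)$ and $p=C/M$. The argument for (22), applied to the atom at $\mu$, gives $\theta_m\le(\ell-\mu)/\sigma\le a$. Hence
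$$
v\le\frac1{2M-1},\qquad M\mu\le\tau+\mu\le\sigma\le2M\mu .
$$
Let
$$
\kappa'=\frac{L+\tau}{\mu+\tau}=\Theta\Big(1+\frac\kappa M\Big),\qquad\varrho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}.
$$
We show that
$$
\frac p{65}\,(1-\varrho^{2K})\le\rho_K\le p\,(1-\varrho^{2K}).\tag{26}
$$
The corollary follows because $1-\varrho^{2K}=\Theta(\min\{1,K/\sqrt{\kappa'}\})$.

*Right inequality.* The pole $-\tau$ of $\chi$ lies on the Bernstein ellipse of $[\mu,L]$ with parameter $1/\varrho$. If $\limsup_k\epsilon(k)^{1/k}<\varrho^2$, the Legendre series of $\chi$ would converge to an analytic function inside a larger ellipse, which is impossible. Since $\epsilon$ is monotone, the series (25) diverges whenever $\varphi\varrho^{2K}>1$. This gives the right inequality.

*Left inequality.* Let $\mathcal T$ be the Chebyshev polynomial of degree $k+1$ for $[\mu,L]$, normalized by $\mathcal T(-\tau)=1$. Then $|\mathcal T|\le2\varrho^k$ on $[\mu,L]$. The function $\chi(\lambda)-\sigma\mathcal T(\lambda)/(\lambda+\tau)$ is a polynomial of degree at most $k$, and it is within $4\varrho^k$ of $\chi$ on this interval. Add a constant to make it exact at $\mu$. This shows that $\epsilon(k)\le64a\varrho^{2k}$.

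For $\rho=p(1-\varrho^{2K})/65$, (25) now gives
$$
G(\rho)\le v+64a\,\frac{\rho/p}{1-\rho/p-\varrho^{2K}}=v+a<\frac1{M-1}.
$$
This is the condition $MG/(1+G)<1$ of Corollary 6.2, and (26) is proved. ∎
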